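\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,geometry}
\usepackage{algorithm}
\usepackage{enumitem}
\usepackage[T1]{fontenc}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\AP}{\mathcal{AP}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\adr}{\mathrm{adr}}
\newcommand{\step}{\mathrm{step}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Next}{\mathtt{Next}}

\title{Outsourcing Computation: the Hash-Free Refereed Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weak verifier wants to buy the output of a program that halts after $t\le T$ steps from two risk-neutral provers, who bear the cost of their own work. The Minimal Refereed Mechanism of Kong, Peikert, Schoenebeck and Tao makes honest reporting the only Nash equilibrium outcome. It needs a random oracle, and it multiplies the work of both provers by $\log S$, where $S$ is the space of the program. We give a mechanism that uses private coins and private channels but no cryptography, and whose verifier still takes $O(\log T)$ word operations. On a fixed input, as in their setting, honesty is a Nash equilibrium, every coarse correlated equilibrium yields the correct output, and the expected total payment is $t+o(T)$. Disputes are settled by a statistically sound refereed game for RAM programs with linear-time provers.

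We also treat random inputs, where a prover may profit from guessing. For every input distribution, an expected payment of $O(T/\sqrt\epsilon)$ buys error at most $\epsilon$ in every correlated equilibrium, and the verifier's time stays $O(\log T)$ for $\epsilon\ge1/\mathrm{polylog}\,T$. This payment is optimal in the worst case among two-prover mechanisms with nonnegative payments whose verifier reads at most a quarter of the input.
\end{abstract}

\section{Introduction}
A client who rents computation from a trusted server pays for one execution of his program. If the server would cut corners whenever this is profitable, the client must also pay for whatever keeps it honest: a second server, a proof, or a commitment to the intermediate results. How large does this surcharge have to be, when the client himself has only logarithmic time?

Kong, Peikert, Schoenebeck and Tao~\cite{KPST} study this question with two provers whose utility is payment minus computational effort. Their main theorem says that their Minimal Refereed Mechanism (MRM) is \emph{strongly truthful}: honesty is a Nash equilibrium, and both provers report correctly in every Nash equilibrium. For a program with time $T$ and space $S$, the verifier needs $O(\log S+\log T)$ operations. The theorem assumes a random oracle. Moreover, both provers must build a Merkle tree of the computation table, so the verifier pays for $\Theta(T\log S)$ hash evaluations even when nobody cheats.

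We give the \emph{Hash-Free Refereed Mechanism} (HRM). It keeps the logarithmic verifier and nonnegative payments, and on a fixed input it strengthens that theorem in three ways (Theorem~\ref{thm:main}).
\begin{enumerate}[noitemsep]
\item It makes no cryptographic assumption. An honest prover wins a dispute with high probability even against an unbounded opponent.
\item In equilibrium a prover needs only to run the program, which may be any word-RAM program. If the run takes $t\le T$ steps, the expected payment to both provers \emph{together} is $t+O(T/\log^cT)$, for any desired constant $c>0$.
\item Both reports are correct in every coarse correlated equilibrium, and not only in every Nash equilibrium.
\end{enumerate}

These gains have two costs. First, the verifier needs private coins and a private channel to each prover during a dispute. If disputes must be public, the second and third gains survive with a collision-resistant hash function in place of the random oracle (Proposition~\ref{prop:public}). Second, the payment $t+o(T)$ is obtained with lotteries, so it relies on risk neutrality. Without lotteries every payment is $O(T)$.

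The random oracle in MRM has a second job, which is to make a correct report hard to guess. Theorem~\ref{thm:main} extends to random inputs under the same kind of hardness hypothesis. We then drop that hypothesis. For arbitrary input distributions and arbitrary side information, HRM reaches error $\epsilon$ with expected payment $O(T/\sqrt\epsilon)$ (Theorem~\ref{thm:upper}). In the worst case this is optimal for two provers, nonnegative payments and a verifier who reads at most a quarter of the input, even if a random oracle is available (Theorem~\ref{thm:lower}).

The main ingredient is a new arbitration process. It replaces hash values by evaluations of a polynomial that encodes the execution log. The degree is low enough that each round costs the verifier a constant number of word operations, and the provers need only $O(T)$ time in all. Even so, a dispute now costs as much as the computation, and rational provers might economize on it. Our equilibrium analysis therefore assumes nothing about who wins the disputes that occur in equilibrium. It adds the two provers' incentive constraints, and the identity of the winner cancels.

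\subsection{Related Work}
\paragraph{Outsourced computation literature}
We take the model, the notion of strong truthfulness and the two-level payment rule from~\cite{KPST}. Paying a bounty for exposing a false report goes back to Belenkiy et al.~\cite{Belenkiy}, and is developed with deposits or fines in~\cite{Dong,KS}. Pham, Khouzani and Cid~\cite{Pham} optimize contracts that mix audits and redundancy. The idea of auditing rarely and rewarding heavily is classical~\cite{BS}. It is also remarked in~\cite{KPST}, without analysis, that most of a large batch of programs could be given to a single prover.

Theorems~\ref{thm:upper} and~\ref{thm:lower} quantify a form of the verifier's dilemma~\cite{Luu}: nobody wants to check work that is almost always right. TrueBit~\cite{TrueBit} responds with forced errors. Mamageishvili and Felten~\cite{MF} compute the failure probability in a checking game with deposits, and Anchuri et al.~\cite{Anchuri} study rewards for cryptographic proofs of execution. Bahrani, Neuder and Weinberg~\cite{BNW} trade payment against failure probability when delivered work can be verified for free. We are not aware of an earlier tight bound over all mechanisms for a verifier who cannot check the work.

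\paragraph{Interactive proof literature}
Feige and Kilian~\cite{FK} showed that a referee with private channels to two competing provers can check an exponentially long computation. Kol and Raz~\cite{KR} scaled this down to circuits, with polylogarithmic communication and polynomial-time provers. Our arbitration borrows their plan: encode the computation by low-degree polynomials, compare the provers at hidden points, and search for the place where agreement ends. As far as we know, it is the first such protocol for general programs with linear-time provers and a logarithmic-time verifier.

Canetti, Riva and Rothblum~\cite{CRR} gave an efficient refereed protocol for general programs from collision-resistant hashing. BitVMX~\cite{BitVMX} avoids hashing the memory by tracking the last write to each cell, and we use that device. Doubly-efficient debate~\cite{BIP} needs no cryptography, but for general time-bounded computations its judge has random access to a transcript as long as the computation. Guan et al.~\cite{GKRX} obtain a single linear-time prover without cryptography, for a verifier who preprocesses the circuit and can rewind the prover.

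We also use two standard techniques: arithmetic on several numbers packed into one word~\cite{FW}, and summing incentive constraints to control coarse correlated equilibria~\cite{Roughgarden}.

\section{Preliminaries}
The verifier holds a program $\M$ and an input $x$, and may hire two agents, Alice and Bob. The program is known to halt within $T$ steps, where $T$ exceeds a suitable constant. A \emph{word} has $\Theta(\log T)$ bits. A \emph{word operation} is an arithmetic operation (including multiplication and division), a Boolean operation or shift, a memory access, or the drawing, sending or receiving of a word. This matches the accounting of~\cite{KPST}, where an operation on hash values of $\Omega(\log T)$ bits has unit cost. As there, the verifier can look up any cell of the input, and the output is short. Constants that depend only on $T$ and the parameters of the mechanism are built into the verifier. Logarithms are in base two.

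\subsection{The Execution Log and Its Polynomials}
\begin{definition}[program]
A \emph{program} has a state $\sigma$ of $O(1)$ words, initially zero, and a word-addressed memory with initial content $x$. In one step it reads the content $v$ of cell $u=\adr(\sigma)$, computes $(\sigma',v')=\step(\sigma,v)$, writes $v'$ to cell $u$, and enters state $\sigma'$. The maps $\adr$ and $\step$ take $O(1)$ word operations. The halting state records the output $a$ and the running time $t=t(x)\le T$, and later steps change nothing. The \emph{true report} is $\br^*=(a,t)$.
\end{definition}

This covers word-RAM programs. It also covers Turing machines, whose head position is kept in $\sigma$.

\begin{definition}[execution log]
For $1\le j\le T$, the \emph{entry} $e_j=(\sigma_j,u_j,v_j)$ lists the state after step $j$, the cell accessed in that step, and the value left in that cell. We write entries as strings of $L=O(\log T)$ bits, and let $e_0$ be the zero string. Let $\last(i)$ be the largest $j\in\{1,\dots,i\}$ with $u_j=\adr(\sigma_i)$, or $0$ if there is none.
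\end{definition}

The following constant-time procedure $\Next$ takes $e_i$, two indices in $\{0,\dots,i\}$, and the entries at those indices. It sets $u=\adr(\sigma_i)$ and discards each index that is zero or whose entry has an address other than $u$. It lets $v$ be the value in the entry with the largest remaining index, or $x[u]$ if no index remains. It returns $(\sigma',u,v')$, where $(\sigma',v')=\step(\sigma_i,v)$. If the three entries are correct and \emph{at least one} index equals $\last(i)$, then $v$ is the content of cell $u$ after step $i$, so $\Next$ returns $e_{i+1}$.

Let $m=\lceil\log(T+1)\rceil$, let $k$ be the least power of two that is at least $\sqrt m$, and put
\[
\lambda=\lceil m/\log k\rceil,\qquad D=\lambda+1=O(m/\log m),\qquad N=L+\lambda k=O(m^{3/2}/\log m).
\]
Every $j\le T$ has base-$k$ digits $j[1],\dots,j[\lambda]$, least significant first. Fix a prime $p$ between $32m^3$ and $64m^3$, and let $\F=\F_p$. We write a point of $\F^N$ as $Y=(Y_0,Y_1,\dots,Y_\lambda)$, with $Y_0\in\F^L$ and $Y_h=(Y_{h,0},\dots,Y_{h,k-1})\in\F^k$ for $h\ge1$.

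\begin{definition}[prefix polynomials]
For $e\in\{0,1\}^L$ and $0\le i,j\le T$, let
\[
\varphi_{j,e}(Y)=\langle e,Y_0\rangle\prod_{h=1}^{\lambda}Y_{h,j[h]},\qquad P_i=\sum_{j=0}^{i}\varphi_{j,e_j}.
\]
For $\xi\in\F^L$, let $q(j,\xi)$ be the point with $Y_0=\xi$ in which each $Y_h$, $h\ge1$, is the unit vector with its $1$ in position $j[h]$.
\end{definition}

Each $P_i$ has degree at most $D$, and
\begin{equation}\label{eq:poly}
P_0=0,\qquad P_{i+1}=P_i+\varphi_{i+1,e_{i+1}},\qquad P_i(q(j,\xi))=\langle e_j,\xi\rangle\quad(0\le j\le i).
\end{equation}

\subsection{The Design Goals, Informally}
Running the program and reporting its result should be an equilibrium, and no equilibrium should contain a false report, even if the agents correlate their strategies beforehand. An honest agent should expect a profit whatever the other does, and nobody should be fined. The verifier should take $O(\log T)$ word operations and pay little more than the cost of one execution. Sect.~\ref{sect:goal} makes the strategic goals precise.

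\section{Hash-Free Refereed Mechanism}\label{sect:mech}
As in MRM, agreement earns a wage $d_1$ and winning a dispute earns a larger prize $d_2$. We add two lotteries, each with success probability $\rho\in(0,1]$. The first saves the cost of a second execution. The second makes the expected cost of arbitration small compared with the prize. Both disappear when $\rho=1$.

\paragraph{Hash-Free Refereed Mechanism $(\M,\rho,\AP,d_1,d_2)$:}
\begin{description}
\item[Step 1 (Computation Stage)] Alice is given $\M$ and $x$, and privately sends a report $\br^A=(a^A,t^A)$ with $0\le t^A\le T$.
\item[Step 2 (Audit Stage)] With probability $1-\rho$, the verifier outputs $a^A$ and stops without paying. Otherwise he hires Bob, who sends a report $\br^B$ in the same way.
\item[Step 3 (Arbitration Stage)] If $\br^A=\br^B$, the verifier outputs the common answer and credits each agent with $d_1(\br^A)$. If not, there is a \emph{dispute}. With probability $1-\rho$, he then stops with no output and no credit. Otherwise he runs $\AP$, outputs the winner's answer, and credits the winner with $d_2/\rho$.
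\end{description}
Bob is paid his credit, and Alice is paid $1/\rho$ times hers. Throughout, a missing or malformed message is replaced by a well-formed one in some fixed way.

\paragraph{HRM: Arbitration Process $\AP$}
The process has an error parameter $\delta\in(0,1/4]$. Let $R$ be the least odd integer with $m^{-R/2}\le\delta$. Then
\[
R=O\bigl(1+\log(1/\delta)/\log\log T\bigr),
\]
which is constant when $\delta\ge1/\mathrm{polylog}\,T$. The process runs Algorithm~\ref{alg:AP} $R$ times in sequence with fresh coins. The agent who wins most runs is the winner. Each message is seen only by its sender and its recipient.

In one run, Bob learns a random line, and Alice learns a random point on it. A binary search finds an $i$ such that their claims agree on $P_i$ and, unless $i=T$, disagree on $P_{i+1}$. If either agent is honest, agreement certifies Bob's claim on the entire line. The verifier thus learns the value of $P_i$ at a point about which Alice knows nothing. He uses this value to check three entries supplied by Alice, and these determine the disputed step.

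\begin{algorithm}[!ht]
\caption{One run of $\AP$ on reports $\br^A\ne\br^B$. Honest replies are in brackets.}
\label{alg:AP}
\begin{enumerate}[label=\arabic*:,itemsep=1pt]
\item Draw $y,y'\in\F^N$, $\xi\in\F^L$, $\beta\in\F\setminus\{0\}$ and $\theta\in\F\setminus\{1,2,3\}$, uniformly and independently.
\item Send the line $\ell(U)=y+Uy'$ to Bob, and the point $z=\ell(\beta)$ to Alice.
\item Set $i=0$, $i'=T+1$, $w_0=0$ and $g_0=0$. \textbf{While} $i'>i+1$:
\begin{itemize}[noitemsep,topsep=0pt]
\item announce $j=\lfloor(i+i')/2\rfloor$;
\item request $w_j\in\F$ from Alice $[P_j(z)]$;
\item request a polynomial $g_j$ of degree at most $D$ from Bob $[P_j\circ\ell]$;
\item \textbf{if} $g_j(\beta)=w_j$, set $i=j$; \textbf{else} set $i'=j$.
\end{itemize}
\item Announce $i$. Request $j^A\in\{0,\dots,i\}$ from Alice and $j^B\in\{0,\dots,i\}$ from Bob $[\last(i)]$.
\item Send $(j_1,j_2,j_3)=(i,j^A,j^B)$ to Alice. Request $\hat e_1,\hat e_2,\hat e_3\in\{0,1\}^L$ $[e_{j_1},e_{j_2},e_{j_3}]$.
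\item Let $\Gamma:\F\to\F^N$ be the curve of degree at most $3$ with $\Gamma(\theta)=y$ and $\Gamma(h)=q(j_h,\xi)$ for $h=1,2,3$. Send its coefficients to Alice. Request a polynomial $f$ of degree at most $3D$ $[P_i\circ\Gamma]$.
\item \textbf{If} $f(\theta)\ne g_i(0)$, or $f(h)\ne\langle\hat e_h,\xi\rangle$ for some $h\in\{1,2,3\}$, \textbf{return} Bob.
\item \textbf{If} $i=T$, \textbf{return} Alice if $\hat e_1$ records the report $\br^A$, and Bob otherwise.
\item Compute $\hat e$ by applying $\Next$ to $\hat e_1$, $(j_2,\hat e_2)$ and $(j_3,\hat e_3)$. \textbf{Return} Alice if $w_{i+1}=w_i+\varphi_{i+1,\hat e}(z)$, and Bob otherwise.
\end{enumerate}
\end{algorithm}

\paragraph{Complexity analysis of $\AP$:}
\begin{lemma}\label{lem:time}
An honest agent can take part in $\AP$ with $O(RT)$ word operations, starting from $\M$ and $x$ alone. The verifier needs $O(R\log T)$ word operations, and samples Line~1 of each run to within statistical distance $1/(8m)$.
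\end{lemma}
\begin{proof}
It suffices to treat one run.

\emph{The agents.} The log, and later $\last(i)$, take $O(T)$ time to compute. The remaining task is to find $P_j\circ\Gamma$ for at most $m$ indices $j$ and at most two curves $\Gamma$ of degree at most $3$. Points and lines are special cases. Write $\Gamma_0$ and $\Gamma_{h,c}$ for the coordinates of $\Gamma$ that correspond to $Y_0$ and $Y_{h,c}$.

Split the $L$ bit positions into $O(1)$ groups of at most $m$ positions. For each group, tabulate $\langle e,\Gamma_0(U)\rangle$ over all strings $e$ supported on the group. A table has at most $2^m=O(T)$ items, and each is obtained from an earlier one by adding a cubic. After this, each $\langle e_j,\Gamma_0(U)\rangle$ costs $O(1)$.

Put these $T+1$ cubics at the leaves of a $k$-ary tree of height $\lambda$, omitting empty subtrees. At a node of height $h$ whose children hold $Q_0,\dots,Q_{k-1}$, store $\sum_c\Gamma_{h,c}Q_c$. This polynomial has degree at most $3(h+1)$, and the root holds $P_T\circ\Gamma$. Each stored polynomial is multiplied by at most one cubic, so the work is
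\[
O\Bigl(\sum_{h=0}^{\lambda}(h+1)\bigl(T/k^h+1\bigr)\Bigr)=O(T).
\]
To obtain $P_j\circ\Gamma$, recompute the $\lambda$ ancestors of leaf $j$, leaving out all subtrees to its right. This costs $O(k\lambda^2)$ for each $j$, and $mk\lambda^2=O(T)$.

\emph{The verifier.} Store field elements in slots of $\nu=O(\log m)$ bits, where $2^\nu>2(D+1)p^2$. A vector in $\F^N$ then fills $O(\sqrt m)$ words. Two words are added slotwise modulo $p$ in constant time, as follows. Add them as integers. Adding $2^{\nu-1}-p$ to every slot of a copy sets the top bit in exactly the slots that have reached $p$. Move these bits to the bottom of their slots, multiply by $p$, and subtract.

By doubling and adding, a vector is multiplied by a scalar in $O(\sqrt m\log m)$ operations. In the same time, doubling and adding random $0/1$ vectors gives a vector of independent uniform $O(\log m)$-bit integers reduced modulo $p$. Sample $\beta$ and $\theta$ likewise, reducing modulo $p-1$ and $p-3$. With a large enough constant in the bit length, the total statistical distance is at most $1/(8m)$. The point $z$ and the coefficients of $\Gamma$ are linear combinations of $O(1)$ vectors, and each $q(j,\xi)$ takes $O(m)$ operations to write down. So Lines~1, 2 and~6 cost $O(m)$.

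In Line~3, Bob sends $g_j=\sum_hc_hU^h$ as the integer $\sum_hc_h2^{\nu h}$. A mask enforces $c_h<2^{\lceil\log p\rceil}$, and the $c_h$ are read modulo $p$. The verifier multiplies this integer by $\sum_{h=0}^D(\beta^h\bmod p)2^{\nu(D-h)}$, which he prepares once. No slot overflows, and slot $D$ of the product is congruent to $g_j(\beta)$. Both factors have $(D+1)\nu=O(m)$ bits, so each of the at most $m$ iterations costs $O(1)$. The remaining lines take $O(D+L)=O(m)$ operations directly.
\end{proof}

\section{The Design Goals, Formally}\label{sect:goal}
Following~\cite{KPST}, a strategy is a pair of algorithms, and an agent is charged for running them. We allow the input to be random and leave the way of charging open.

\begin{definition}[environment and strategy]
An \emph{environment} specifies a finitely supported distribution of \emph{situations} $\omega$. A situation consists of an input $x$ and private side information for each agent. The environment also gives each agent two countable sets of deterministic algorithms, which may read $x$ and that agent's side information.
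\begin{itemize}[noitemsep]
\item A \emph{computation algorithm} $s_c$ produces a report, without communication, at an effort $\cost(s_c)$ that may depend on $\omega$.
\item An \emph{arbitration algorithm} $s_{ap}$ continues from the memory left by $s_c$ and replies to the verifier. It may also be allowed to talk to the other agent.
\end{itemize}
Efforts are nonnegative integers. A \emph{pure strategy} is any pair $s=(s_c,s_{ap})$. We require the following for each agent.
\begin{description}[noitemsep]
\item[(E1)] Running $\M$ and reporting the result is available, at effort at most $t$.
\item[(E2)] The algorithm $\tau_{ap}$ that recomputes the log, gives the honest replies and ignores the other agent is available, at effort at most $M_{ap}=O(RT)$.
\end{description}
\end{definition}

Condition (E1) fixes the unit of effort as one step of the program. By Lemma~\ref{lem:time}, (E2) holds whenever a word operation costs $O(1)$ units. The \emph{honest strategy} is $\tau=(\tau_c,\tau_{ap})$, where $\tau_c$ is a designated algorithm that always reports $\br^*$ at effort at most $t$.

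\begin{definition}[utility]
Alice's \emph{utility} $\mu^A$ is her expected payment minus her expected effort. Bob's utility $\mu^B$ is the same quantity conditioned on his being hired. (His unconditional utility is $\rho\mu^B$, which gives the same preferences.)
\end{definition}

Fix a situation and a pure profile. Define the \emph{net reward} of agent $X\in\{A,B\}$ as $\pi^X=d_1(\br)$ if both agents report $\br$, and as
\[
\pi^X=d_2\Pr(X\text{ wins }\AP)-\rho_X\,\E[\text{effort of $X$ in }\AP],\qquad\rho_A=\rho^2,\quad\rho_B=\rho,
\]
in a dispute. The scaling of the payments cancels the lotteries, so
\begin{equation}\label{eq:utility}
\mu^X=\E\bigl[\pi^X-\cost(s^X_c)\bigr].
\end{equation}

\begin{definition}[equilibria]
Consider a distribution over pure profiles, independent of $\omega$. It is an \emph{$\eta$-coarse correlated equilibrium} if no agent gains more than $\eta$ by switching to a fixed strategy. It is an \emph{$\eta$-correlated equilibrium} if no agent gains more than $\eta$ by switching to a strategy that depends on the one drawn for that agent. We omit $\eta$ when it is zero.
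\end{definition}

Every Nash equilibrium is a correlated equilibrium, and every correlated equilibrium is a coarse correlated one. The next definition is therefore more demanding than its counterpart in~\cite{KPST}.

\begin{definition}[(strongly) truthful]
The mechanism is \emph{truthful} if $(\tau,\tau)$ is a Nash equilibrium. It is \emph{strongly truthful} if, moreover, $\br^A=\br^B=\br^*$ with probability one in every coarse correlated equilibrium.
\end{definition}

Exact truthfulness requires that an agent cannot save much effort at a tiny risk of error. We measure this with one parameter.

\begin{definition}[slack]
An environment has \emph{slack} $\kappa\ge0$ if, for each agent, $\tau_c$ can be designated so that every computation algorithm $s_c$ satisfies
\begin{equation}\label{eq:slack}
\E[\cost(\tau_c)-\cost(s_c)]\le\E[(t+\kappa)\one_W],
\end{equation}
where $W$ is the event that $s_c$ does not report $\br^*$.
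\end{definition}

Two cases connect this with~\cite{KPST}.

\emph{A fixed input has slack $0$.} Suppose there is only one situation. As in~\cite{KPST}, let $\tau_c$ be a cheapest algorithm that reports correctly. A correct $s_c$ saves nothing, and an incorrect one saves at most $t$.

\emph{Hard-to-guess reports have small slack.} Suppose that every $s_c$, conditioned on the event $\Sigma$ that it spends less than $\tau_c$, is correct with probability at most $\gamma<1$. This is the form in which~\cite{KPST} use their Lemma~1. Then $\Pr(\Sigma\setminus W)\le\frac{\gamma}{1-\gamma}\Pr(W)$. The expected saving is at most $\E[t\one_\Sigma]\le\E[t\one_W]+T\Pr(\Sigma\setminus W)$, so the environment has slack $\gamma T/(1-\gamma)$.

On a fixed input, an unrestricted strategy set contains algorithms with the answer built in, so guessing is better modeled by a random input. The second case is then a real assumption about the program. Sect.~\ref{sect:guess} does without it.

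\section{Strong Truthfulness of HRM}\label{sect:main}
\begin{theorem}\label{thm:main}
Let $\M$ be any program, let the environment have slack $\kappa$, and let $0<\rho\le1$ and $0<\delta\le1/4$. Choose
\[
b>\frac{\kappa+2\delta T+\rho M_{ap}}{1-2\delta},\qquad d_1(a,t)=t+b,\qquad d_2=2(T+b).
\]
Then HRM is strongly truthful, and an agent who plays $\tau$ has utility at least $b$ against every strategy. In every coarse correlated equilibrium the expected total payment is $(1+\rho)(\E[t]+b)$.

In particular, on a fixed input and for any constant $c>0$, the parameters can be chosen so that the verifier takes $O(\log T)$ word operations in the worst case and the expected total payment in equilibrium is $t+O(T/\log^cT)$.
\end{theorem}

The proof has four steps. Lemma~\ref{lem:sound} shows that arbitration is sound, and Lemma~\ref{lem:truthful} that honesty is an equilibrium. Lemma~\ref{lem:sum} bounds the false reports in any equilibrium by the effort saved. Lemma~\ref{lem:strong} combines that bound with the slack.

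\begin{lemma}\label{lem:sound}
In a dispute, an agent who has reported $\br^*$ and plays $\tau_{ap}$ wins $\AP$ with probability at least $1-\delta$, whatever the other agent does.
\end{lemma}
\begin{proof}
Consider first a single run with exactly uniform coins. Fix the opponent's strategy and everything that happened before the run.

\emph{Alice is honest.} Fix $y$ and $y'$. Consider an imaginary search in which the test in Line~3 succeeds exactly when $g_j=P_j\circ\ell$. This search does not depend on $\beta$, and Bob sends at most $m$ polynomials in it. Each false one agrees with the true one at no more than $D$ points. Unless $\beta$ is one of these at most $mD$ points, induction on the rounds shows that the real search is identical to the imaginary one. In that case $g_i=P_i\circ\ell$, also when $i=0$. Hence $g_i(0)=P_i(y)=f(\theta)$, and by~\eqref{eq:poly} Alice passes Line~7. If $i=T$, she wins in Line~8. Otherwise $\hat e=e_{i+1}$, because $j^A=\last(i)$, and she wins in Line~9 by~\eqref{eq:poly}. So she loses with probability at most $mD/(p-1)\le1/(8m)$.

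\emph{Bob is honest.} Given $y$ and $\beta$, the point $z=y+\beta y'$ is uniform. So $z,y,\xi,\theta$ are independent. Condition on $z$. Since $g_j(\beta)=P_j(z)$, this fixes everything that Alice sees and sends through Line~5.

Suppose that $\hat e_h=e_{j_h}$ for all three $h$. If $i=T$, she loses because $\br^A\ne\br^*$. If $i<T$, the search guarantees $w_i=P_i(z)$ and $w_{i+1}\ne P_{i+1}(z)$. Also $\hat e=e_{i+1}$, because $j^B=\last(i)$. By~\eqref{eq:poly} the equality in Line~9 fails, and she loses.

Suppose instead that $\hat e_h\ne e_{j_h}$ for some $h$. Except with probability $1/p$ over $\xi$, we have $\langle\hat e_h,\xi\rangle\ne\langle e_{j_h},\xi\rangle=P_i(\Gamma(h))$. Fix such a $\xi$. To pass Line~7, Alice must send an $f\ne P_i\circ\Gamma$ that agrees with $P_i\circ\Gamma$ at $\theta$. Let $\Lambda$ be the curve of degree at most $2$ that agrees with $\Gamma$ at $1,2,3$; it is fixed by the conditioning. With $Z(U)=(U-1)(U-2)(U-3)$,
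\[
\Gamma(U)=\Lambda(U)+Z(U)\cdot\frac{y-\Lambda(\theta)}{Z(\theta)}.
\]
For every $\theta$ the last factor is uniform in $\F^N$. Thus $\Gamma$ is independent of $\theta$, and it determines $f$. Two distinct polynomials of degree at most $3D$ agree at no more than $3D$ points. So Alice wins with probability at most $1/p+3D/(p-3)\le1/(8m)$.

Including the sampling error, the honest agent loses each run with probability at most $1/(4m)$, conditioned on all earlier runs. The probability of losing a majority is at most $2^R(4m)^{-R/2}=m^{-R/2}\le\delta$.
\end{proof}

Put $\Delta=\delta d_2+\rho M_{ap}$. There is only one winner, so in every dispute
\begin{equation}\label{eq:total}
\pi^A+\pi^B\le d_2.
\end{equation}
If agent $X$ has reported $\br^*$ and plays $\tau_{ap}$ in a dispute with $X'$, then Lemma~\ref{lem:sound} and (E2) give
\begin{equation}\label{eq:honest}
\pi^X\ge d_2-\Delta,\qquad\pi^{X'}\le\delta d_2.
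\end{equation}
These are the only facts about $\AP$ used in the next three lemmas. Note that the condition on $b$ in Theorem~\ref{thm:main} is equivalent to $b>\kappa+\Delta$.

\begin{lemma}\label{lem:truthful}
Under the hypotheses of Theorem~\ref{thm:main}, HRM is truthful, and $\tau$ yields utility at least $b$ against every strategy.
\end{lemma}
\begin{proof}
Let an agent play a pure strategy $s$ against $\tau$, and let $W$ be the event that this agent's report is false. The agent's net reward is $t+b$ outside $W$, and at most $\delta d_2$ on $W$ by~\eqref{eq:honest}. By~\eqref{eq:utility} and~\eqref{eq:slack}, the gain over playing $\tau$ is at most
\[
\E[(t+\kappa)\one_W]-\E[(t+b-\delta d_2)\one_W]=(\kappa+\delta d_2-b)\Pr(W)\le0.
\]
An agent who plays $\tau$ has net reward $t+b$ when the other report is true, and at least $d_2-\Delta\ge t+b$ when it is false. Since $\cost(\tau_c)\le t$, that agent's utility is at least $b$.
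\end{proof}

Let $K\in\{0,1,2\}$ be the number of false reports. Here Bob's report means the one he would send if hired. The next lemma makes no assumption on the slack.

\begin{lemma}\label{lem:sum}
Suppose that $0\le d_1(\br)\le d_2/2$ for every report $\br$. In every environment, every $\eta$-coarse correlated equilibrium satisfies
\[
\E\bigl[(d_1(\br^*)-\Delta)\one_{K=1}\bigr]+(d_2-2\Delta)\Pr(K=2)\le2\eta+\sum_{X\in\{A,B\}}\E\bigl[\cost(\tau^X_c)-\cost(s^X_c)\bigr].
\]
\end{lemma}
\begin{proof}
Fix a situation and a pure profile. Let $\tilde\pi^X$ be the net reward of $X$ when $X$ alone switches to $\tau$. The switch does not change the other agent's report. So $\tilde\pi^X=d_1(\br^*)$ if that report is true, and $\tilde\pi^X\ge d_2-\Delta$ if it is false. Let $G=\tilde\pi^A+\tilde\pi^B-\pi^A-\pi^B$. There are three cases.
\begin{description}[noitemsep]
\item[$K=0$.] All four terms equal $d_1(\br^*)$, so $G=0$.
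\item[$K=1$.] There is a dispute, so~\eqref{eq:total} gives $G\ge d_1(\br^*)+(d_2-\Delta)-d_2=d_1(\br^*)-\Delta$.
\item[$K=2$.] We have $\pi^A+\pi^B\le d_2$, by~\eqref{eq:total} if the reports differ and by $d_1\le d_2/2$ if they agree. So $G\ge2(d_2-\Delta)-d_2=d_2-2\Delta$.
\end{description}
Hence $\E[G]$ is at least the left side of the claimed inequality. Neither agent gains more than $\eta$ by switching to $\tau$. Adding these two conditions and using~\eqref{eq:utility} shows that $\E[G]$ is at most the right side.
\end{proof}

\begin{lemma}\label{lem:strong}
Under the hypotheses of Theorem~\ref{thm:main}, every $\eta$-coarse correlated equilibrium satisfies $\E[K]\le2\eta/(b-\kappa-\Delta)$.
\end{lemma}
\begin{proof}
We have $d_1\le T+b=d_2/2$, so Lemma~\ref{lem:sum} applies. Since $d_2-2\Delta\ge2(t+b-\Delta)$, its left side is at least $\E[(t+b-\Delta)K]$. Apply~\eqref{eq:slack} to each pure strategy and average over the profile, which is independent of $\omega$. This bounds the right side by $2\eta+\E[(t+\kappa)K]$. Subtracting gives the claim.
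\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:truthful} gives truthfulness and the utility guarantee. Lemma~\ref{lem:strong} with $\eta=0$ shows that $K=0$ with probability one. Alice's expected payment is then $\E[t]+b$, and Bob's is $\rho(\E[t]+b)$.

On a fixed input, $\kappa=0$. Let $\rho=\delta\le1/4$ be a power of two of order $\log^{-c}T$. Then $R=O(1)$, so the verifier takes $O(\log T)$ operations and $M_{ap}=O(T)$. We may take $b=O(\rho T)$, and then $(1+\rho)(t+b)=t+O(\rho T)$.
\end{proof}

With these parameters no single payment exceeds $d_2/\rho^2=O(T\log^{2c}T)$. With $\rho=1$ and $\delta\ge1/\mathrm{polylog}\,T$, all payments can be made $O(T+\kappa)$. In that version, one honest agent is enough for the output to be correct with probability $1-\delta$, even if the other is irrational.

\section{On Answers That Can Be Guessed}\label{sect:guess}
We now drop the assumption on the slack. An agent may, for instance, have a free heuristic that is right on all but a tiny fraction of inputs. The verifier need not know the distribution or the side information. We use one more condition, which says that an agent can check her own report before arguing.
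\begin{description}
\item[(E3)] For every available $s_{ap}$, the following algorithm $s_{ap}^+$ is available. It first reruns $\M$. If the agent's report was true, it continues as $\tau_{ap}$, at total effort at most $M_{ap}$. Otherwise it continues as $s_{ap}$, at an extra effort of at most $M_{ap}$.
\end{description}

\begin{theorem}\label{thm:upper}
There is a constant $C$ such that the following holds for $0<\epsilon\le1/4$. Run HRM with
\[
\rho=1,\qquad\delta=\sqrt\epsilon/4,\qquad d_1\equiv CT/\sqrt\epsilon,\qquad d_2=CT/\epsilon.
\]
In every environment satisfying (E3), and every $\eta$-correlated equilibrium with $\eta\le T$, the output is correct with probability at least $1-\epsilon$, and the expected total payment is $O(T/\sqrt\epsilon)$. The verifier takes $O\bigl(\log T\cdot(1+\log(1/\epsilon)/\log\log T)\bigr)$ word operations.
\end{theorem}
\begin{proof}
The time bound is Lemma~\ref{lem:time}. Since $M_{ap}=O(T\log(1/\epsilon))$, we can fix $C\ge18$ so that $M_{ap}\le d_1/4$ for all $\epsilon\le1/4$. Also $\delta d_2=d_1/4$, so $\Delta\le d_1/2\le d_2/4$. Put $p_1=\Pr(K=1)$ and $p_2=\Pr(K=2)$. The right side of Lemma~\ref{lem:sum} is at most $4T$, and therefore
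\begin{equation}\label{eq:p12}
d_1p_1+d_2p_2\le8T.
\end{equation}
A dispute has probability at most $p_1+p_2\le8T/d_1$. So the expected payment is at most $2d_1+8Td_2/d_1=(2C+8)T/\sqrt\epsilon$.

Let $\psi^X$ be the probability that agent $X$ reports the truth and then loses a dispute. Let $X$ deviate by replacing $s_{ap}$ with $s_{ap}^+$. The reports do not change, and nothing changes outside disputes. In a dispute where $X$'s report is false, $X$ loses at most $M_{ap}\le\Delta$. In a dispute where it is true, \eqref{eq:honest} shows that $X$ gains at least $d_2\Pr(X\text{ loses with }s_{ap})-\Delta$. Hence
\[
T\ge\eta\ge d_2\psi^X-\Delta\cdot8T/d_1\ge d_2\psi^X-4T,
\]
which gives $\psi^X\le5T/d_2$. The output is wrong only if both reports are false or a true report loses a dispute. By~\eqref{eq:p12}, this has probability at most $p_2+\psi^A+\psi^B\le18T/d_2\le\epsilon$.
\end{proof}

The theorem always covers at least one profile. Since $\delta d_2\le d_1$, a deviation from $(\tau,\tau)$ gains at most the effort it saves, which is at most $T$.

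To show that $1/\sqrt\epsilon$ is the right rate, let $\M$ compute the OR of $n$ one-bit cells, so that $T=\Theta(n)$. For $0<\epsilon<1/8$, put $\alpha=\sqrt{8\epsilon}$ and define an environment $\mathcal E_\epsilon$ as follows. With probability $1/2$ the input is zero, and nobody receives side information. Otherwise the input has a single $1$, in a uniformly random cell $J$, and each agent independently receives $J$ as a \emph{hint} with probability $1-\alpha$. All algorithms that talk only to the verifier are available, and effort is the number of input cells read.

This environment satisfies (E1)--(E3). In it, HRM is a finite game once strategies that behave alike are identified. So HRM has a Nash equilibrium there, to which Theorem~\ref{thm:upper} applies.

\begin{theorem}\label{thm:lower}
Consider any two-agent mechanism with nonnegative payments whose verifier reads at most $n/4$ input cells. The mechanism may depend on $\epsilon$ and may use a random oracle. If a correlated equilibrium in $\mathcal E_\epsilon$ yields the correct output with probability at least $1-\epsilon$, then its expected total payment is at least $n/(23\sqrt\epsilon)$.
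\end{theorem}
\begin{proof}
Let $Q$ be the set of cells read by any of the three parties in an execution on the zero input, and draw $J$ independently. If $J\notin Q$, then the execution with the same randomness, a $1$ in cell $J$ and no hints is identical, so one of the two executions fails. The zero input has probability $1/2$, and a nonzero input with no hints has probability $\alpha^2/2=4\epsilon$. Hence $\epsilon\ge4\epsilon\Pr(J\notin Q)$, that is, $\E|Q|\ge3n/4$. It follows that some agent, say Alice, reads at least $n/4$ cells in expectation on the zero input.

Let $V$ be Alice's expected payment given that the input is nonzero and she has no hint. We consider two deviations.

In the first, whenever she has no hint, she follows her strategy but takes every cell to be zero without reading it. On the zero input her payment is unchanged, and she saves at least $n/4$ in expectation. The input is nonzero and she has no hint with probability $\alpha/2$. In that case she loses at most $V$, because payments are nonnegative. The deviation is unprofitable, so $n/8\le\alpha V/2$, or $V\ge n/(4\alpha)$.

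In the second, whenever she has a hint, she acts as she would without one, and uses $J$ in place of reading cells. Given a nonzero input, $J$ and Bob's side information are independent of whether she has a hint. So this earns her $V$ in expectation, at no effort. The deviation is unprofitable and a hint has positive probability, so her equilibrium payment given a hint is at least $V$ as well.

Her expected payment is therefore at least $V/2\ge n/(8\alpha)\ge n/(23\sqrt\epsilon)$.
\end{proof}

Letting $\epsilon$ tend to zero shows that no such mechanism with bounded payments has an error-free equilibrium in every environment. In particular, none makes honest computation a dominant strategy in every environment, and Theorem~\ref{thm:main} needs some hypothesis like bounded slack.

\section{On Public Arbitration}\label{sect:public}
Lemma~\ref{lem:sound} depends on hiding the line from Alice and the point from Bob, whereas MRM can hold its disputes in public. We close by showing that Theorem~\ref{thm:main} also holds with public disputes, if a hash function is used inside them. The search below is that of~\cite{CRR,KPST}, applied to the log with last-write indices as in~\cite{BitVMX}. Reports in Steps~1 and~2 remain private, as they are in MRM.

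Pad the log so that its length is a power of two; for this description, call the length $T$. The process $\AP_H$ begins by announcing a fresh hash key. An honest agent builds the binary tree with leaves $e_1,\dots,e_T$ in which each internal node is the hash of its two children. Both agents announce a root. If the roots agree, set $i=T$. Otherwise both agents repeatedly open the children of the current node, and the verifier moves to the leftmost child on which they differ, until he reaches a leaf $i+1$. In either case he now holds agreed nodes whose subtrees cover the leaves $1,\dots,i$.

Each agent names an index as in Line~4. Both then open the entries at $i$, $j^A$ and $j^B$ against the agreed nodes; the entry $e_0$ needs no opening. If a hash check fails in any round, the process stops, and exactly the agents who failed it lose. If two valid openings of an entry differ, both agents win. Otherwise the verifier uses the agreed entries. For $i=T$, an agent wins if her report is the one recorded in $e_T$. For $i<T$, she wins if her leaf $i+1$ equals the output of $\Next$.

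\begin{proposition}\label{prop:public}
Suppose that hash values have $O(1)$ words and cost $O(1)$ operations, so that $\AP_H$ takes $O(\log T)$ verifier operations and has $M_{ap}=O(T)$. Assume collision resistance in the following form, with $\zeta=d_2/\rho^2+M_{ap}$: for every situation and pure profile, the probability that the agents exhibit a collision for the fresh key while spending total effort at most $\zeta$ in $\AP_H$ is at most $\delta$. Then Theorem~\ref{thm:main} holds with $\AP_H$ in place of $\AP$.
\end{proposition}
\begin{proof}
An honest agent with a true report passes every hash check. If the openings agree, they are the true entries, and her index is $\last(i)$. So she always wins, and her net reward in a dispute is at least $d_2-\rho M_{ap}$.

The final test cannot accept both agents, since their reports, or their leaves, differ. So two winners imply two different valid openings of one entry, and hence a collision. A second prize is therefore awarded with probability at most $\delta+\Pr(\text{total effort}>\zeta)$. Effort enters the net rewards with weight at least $\rho^2$, and $\rho^2\zeta\ge d_2$. Hence $\pi^A+\pi^B\le(1+\delta)d_2$ in every dispute. Likewise, the opponent of an honest agent wins with probability at most $\delta+\Pr(\text{his own effort}>d_2/\rho^2)$, so his net reward is at most $\delta d_2$.

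Thus~\eqref{eq:honest} holds, and with it Lemma~\ref{lem:truthful}. In Lemma~\ref{lem:sum}, the case $K=1$ now gives
\[
G\ge d_1(\br^*)+(d_2-\rho M_{ap})-(1+\delta)d_2=d_1(\br^*)-\Delta,
\]
and the case $K=2$ gives $G\ge2(d_2-\rho M_{ap})-(1+\delta)d_2\ge d_2-2\Delta$. These are the same bounds as before, and the rest of the proof is unchanged.
\end{proof}

\end{document}
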